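# A Sign Comparison Proof of Identification in Time-Varying Nonseparable Panel Data Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ishihara (2020) identifies a time-varying structural function from panel data without stayers by composing conditional distribution and quantile functions. We give a shorter proof that constructs nothing. If two structures fit the data, the difference between their structural functions has the same sign in both periods, and the theorem follows at once. The same fact handles the alternative normalization and longer panels. We also show that it holds without continuously distributed outcomes and without conditioning on null events. For the associated minimum distance estimator, we prove consistency, asymptotic normality and bootstrap validity without empirical process theory, and we remove a finite-dimensionality assumption.

## 1 Introduction

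The subject of this paper is the nonseparable panel model
$$
Y_{it}=g_t(X_{it},U_{it}),\qquad i=1,\dots,n,\quad t=1,\dots,T. \tag{1}
$$
The outcome $Y_{it}\in\mathbb R$ and the regressors $X_{it}\in\mathbb R^k$ are observed, and the scalar $U_{it}$ is not. The main result of Ishihara (2020), his Theorem 1, identifies $g_t$ under three substantive conditions. The function is strictly increasing in $u$, the law of $U_{it}$ given all regressors is stationary, and the support of the regressors is connected in a suitable sense. Time effects are unrestricted, and no individual has to keep the same regressor value.

Ishihara's proof is constructive. It uses the quantile-quantile transformation of Athey and Imbens (2006) to express $g_2$ through $g_1$ and $g_1$ through $g_2$, and applies the two formulas alternately. When $U_{it}$ is normalized to be uniform, a second construction follows D'Haultfœuille and Février (2015). It takes limits and inverses of the composed maps, averages them into an auxiliary distribution function, and inverts that function. Ishihara (2021) carries the result over to a model with covariates. We know of no simpler proof in the literature.

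We instead subtract two candidate structural functions and keep only the sign of the difference. One identity shows that this sign does not depend on the period, and either normalization then forces it to be zero. Quantile functions, the composed maps and the whole second construction disappear. Two ingredients are shared with the original proof: monotonicity converts events about $Y_{it}$ into events about $U_{it}$, and the support condition spreads a conclusion from one regressor value to all others. Our proof, unlike the original, gives no formula for $g_t$.

The ideas involved have precedents. Manski (1987) derived sign restrictions from conditional stationarity, and Botosaru, Muris and Pendakur (2020) build on his argument to identify time-varying transformation models. Comparing observationally equivalent monotone structures is the approach of Matzkin (2003), Torgovitsky (2015) and Gunsilius (2026). The last two compose one structure with the inverse of the other, whereas here a difference suffices.

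The longest proofs in Ishihara (2020) concern estimation, and we simplify these too. Following Brown and Wegkamp (2002) and Torgovitsky (2017), he uses Vapnik–Chervonenkis classes, Donsker theorems and the bootstrap theorem of Giné and Zinn (1990). We replace these tools by Chebyshev's inequality, adapting the covering argument of Huber (1967, Lemma 3) to moments with values in an $L_2$ space. The final projection step is that of Pakes and Pollard (1989), as in the original. We treat the bootstrap under the joint law of the sample and the resample, a familiar device (see Bücher and Kojadinovic, 2019), so that one expansion serves both estimators.

Section 2 treats identification, Section 3 treats estimation, and Section 4 concludes. Proofs are completed in the appendices. Theorems and corollaries carry the same numbers as in the arXiv version of Ishihara (2020). We do not revisit his bounds for discrete outcomes.

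## 2 Identification

We omit the index $i$ and begin with $T=2$. Let $\mathbf X=(X_1,X_2)$ have support $\mathcal X_{12}$, and let $X_t$ have support $\mathcal X_t$. Write $F_t(\cdot\mid\mathbf x)$ for the distribution function of $Y_t$ given $\mathbf X=\mathbf x$. The following assumptions are Ishihara's.

**Assumption I1.** (i) Each $g_t(x,u)$ is continuous and strictly increasing in $u$, and continuous in $x\in\mathcal X_t$. (ii) The law of $U_t$ given $\mathbf X=\mathbf x$ is continuous for every $t$ and $\mathbf x$.

**Assumption I2.** For every $t$ and $\mathbf x\in\mathcal X_{12}$, $F_t(\cdot\mid\mathbf x)$ is continuous, and is strictly increasing on the conditional support of $Y_t$.

Ishihara states continuity in $x$ for continuously distributed regressors, and it is vacuous at isolated points of $\mathcal X_t$. His proof of Theorem 1 and ours use it at exactly the same points, those outside the set $\mathcal S^t$ defined below.

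Either of two normalizations fixes the scale of $U_t$.

**Assumption I3.** There is a given point $\bar x\in\mathcal X_1$ at which $g_1(\bar x,\cdot)$ is the identity.

**Assumption I3′.** Each $U_t$ is uniformly distributed on $[0,1]$.

The last assumption connects the periods.

**Assumption I4.** For every $\mathbf x\in\mathcal X_{12}$, (i) the law of $U_t$ given $\mathbf X=\mathbf x$ does not depend on $t$, and (ii) its support is a set $\mathcal U$ that does not depend on $\mathbf x$.

Two structures $(g,U)$ and $(\tilde g,\tilde U)$ that satisfy the assumptions are *observationally equivalent* if they generate the same functions $F_t(\cdot\mid\mathbf x)$. The value $g_t(x,u)$ is *identified* if all such structures agree on it. Like Ishihara, we thus regard $F_t(\cdot\mid\mathbf x)$ as known at every support point. Proposition 1 removes this convention.

For $s\ne t$, call a period-$s$ value $x_s$ and a period-$t$ value $x_t$ *linked* if $(x_s,x_t)$ lies in the support of $(X_s,X_t)$. Let $\mathcal S^t$ consist of the period-$t$ values that can be reached from the period-1 value $\bar x$ through finitely many links, with $\bar x\in\mathcal S^1$. This is the set $\bigcup_m\mathcal S^t_m$ of Ishihara (2020).

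Take two observationally equivalent structures, fix $u\in\mathcal U\cap\tilde{\mathcal U}$, and put
$$
\delta_t(x)=\tilde g_t(x,u)-g_t(x,u).
$$
Since $g_t$ and $\tilde g_t$ are strictly increasing in $u$,
$$
F_t\big(\tilde g_t(x_t,u)\mid\mathbf x\big)-F_t\big(g_t(x_t,u)\mid\mathbf x\big)
=P(\tilde U_t\le u\mid\mathbf x)-P(U_t\le u\mid\mathbf x). \tag{2}
$$
Both arguments of $F_t$ lie in the conditional support of $Y_t$, by I1(i) and I4(ii). So the left side has the sign of $\delta_t(x_t)$, by I2. The right side does not depend on $t$, by I4(i). Therefore, with $\operatorname{sgn}0=0$,
$$
\operatorname{sgn}\delta_1(x_1)=\operatorname{sgn}\delta_2(x_2)\qquad\text{for all }(x_1,x_2)\in\mathcal X_{12}. \tag{3}
$$
The next two results are immediate consequences.

**Theorem 1.** *Let I1, I2, I3 and I4 hold, and let $\mathcal S^t$ be dense in $\mathcal X_t$ for each $t$. Then each $g_t$ is identified on $\mathcal X_t\times\mathcal U$.*

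**Corollary 1.** *The same is true with I3′ in place of I3, provided the sets $\mathcal S^t$ are dense for some choice of $\bar x\in\mathcal X_1$.*

Links were defined for any two periods, so longer panels need no new notation.

**Corollary 2.** *Theorem 1 holds for every $T\ge3$, with $\mathbf X=(X_1,\dots,X_T)$.*

The distribution of the data determines $F_t(\cdot\mid\mathbf x)$ only for almost every $\mathbf x$. It is therefore natural to ask whether Theorem 1 depends on the convention adopted above.

**Example 1 (touching squares).** Let $\mathbf X$ be uniform on $([0,1]\times[3,4])\cup([1,2]\times[4,5])$, and let $\bar x=0$. Then $\mathcal S^t=\mathcal X_t$ for both periods. However, every chain of links from the first square into the second uses the line $x_1=1$ or the line $x_2=4$. Both lines have probability zero, and no assumption makes $F_t(y\mid\mathbf x)$ continuous in $\mathbf x$. The joint distribution thus does not directly supply the quantile maps along such a chain.

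Because (3) involves no conditional distribution, it survives this difficulty. The following strengthening is not needed for the results above.

**Proposition 1.** *Let each $g_t(x,\cdot)$ be defined on $\mathbb R$. Drop I1(ii) and I2, and require I4 only for almost every $\mathbf x$. Call two structures observationally equivalent if they give the same law of $(Y_t,\mathbf X)$ for each $t$. Then (3) holds for every $u\in\mathcal U$, and Theorem 1 and Corollary 2 remain true.*

In particular, the outcomes may have atoms, as long as $g_t$ is strictly increasing in $u$.

## 3 Estimation and Inference

Now let $g_t(x,u)=g_t(x,u;\theta_0)$ with $\theta_0\in\Theta\subset\mathbb R^d$, where each $g_t(\cdot,\cdot;\theta)$ is measurable. The observations $W_i=(\mathbf Y_i,\mathbf X_i)$ are i.i.d. with law $P$ and empirical measure $P_n$. We write $Pf$ for $\int f\,dP$. We take $T=2$ and leave longer panels to Appendix 1.

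For $v=(v_{\mathbf x},v_u)\in\mathcal X_{12}\times\mathcal U$, define
$$
A^v_\theta(w)=\big(\mathbf 1\{y_1\le g_1(x_1,v_u;\theta)\}-\mathbf 1\{y_2\le g_2(x_2,v_u;\theta)\}\big)\,\mathbf 1\{\mathbf x\le v_{\mathbf x}\},
\qquad D_\theta(v)=PA^v_\theta .
$$
Let $\mu$ be a probability measure on the values of $v$, and let $\|\cdot\|_\mu$ be the norm of $L_2(\mu)$. We suppress $v$ inside this norm. Ishihara's estimator minimizes $\|P_nA_\theta\|_\mu$. His theorems assume
$$
\|D_\theta\|_\mu=0\iff\theta=\theta_0, \tag{4}
$$
together with parametric versions of I1–I4. Given (4), we have no further use for the latter.

### 3.1 Consistency

**Assumption C1.** $\hat\theta_n$ is a measurable minimizer of $\|P_nA_\theta\|_\mu$ over $\Theta$.

**Assumption C2.** The parameter set $\Theta$ is compact.

**Assumption C3.** There is a positive function $\bar g$ with $\max_tE\bar g(X_t)\le K<\infty$ such that $|g_t(x,u;\theta)-g_t(x,u;\eta)|\le\bar g(x)\|\theta-\eta\|$ for all $t,x,u,\theta,\eta$.

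**Assumption C4.** Each $F_t(\cdot\mid\mathbf x)$ has a continuous density, bounded by a constant $C$ that is free of $t$ and $\mathbf x$.

Ishihara's Assumption C5 also requires the functions $g_t(\cdot,u;\theta)$ to lie in one finite-dimensional linear space. That excludes, for instance, $u+e^{\theta x}-1$ when $x$ and $\theta$ range over compact intervals. None of our results needs it.

**Theorem 2.** *If (4) and C1–C4 hold, then $\hat\theta_n\to\theta_0$ almost surely.*

### 3.2 Asymptotic Normality

**Assumption N1.** $\Theta$ contains a neighborhood of $\theta_0$.

**Assumption N2.** Each $g_t(x,u;\cdot)$ is differentiable at $\theta_0$.

By Lemma 3 in Appendix 3, $D_\theta(v)$ then has a gradient $\Gamma_0(v)$ at $\theta_0$, which is bounded in $v$.

**Assumption N3.** For some $c>0$ and all $a\in\mathbb R^d$, $\|\Gamma_0'a\|_\mu\ge c\|a\|$.

These conditions are implied by Ishihara's N1–N3. We omit his requirements that the derivatives be continuous, dominated and equicontinuous. Put
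$$
\Delta_0=\int\Gamma_0\Gamma_0'\,d\mu,\qquad
\Sigma_0=\iint P\big(A^v_{\theta_0}A^{\tilde v}_{\theta_0}\big)\,\Gamma_0(v)\Gamma_0(\tilde v)'\,d\mu(v)\,d\mu(\tilde v).
$$

**Theorem 3.** *If (4), C1–C4 and N1–N3 hold, then $\sqrt n(\hat\theta_n-\theta_0)\rightsquigarrow N(0,\Delta_0^{-1}\Sigma_0\Delta_0^{-1})$.*

### 3.3 Bootstrap

Let $P_n^*$ be the empirical measure of $n$ independent draws from $P_n$. Let $\hat\theta_n^*$ be a measurable minimizer of $\|P_n^*A_\theta\|_\mu$ over $\Theta$.

**Theorem 4.** *Under the conditions of Theorem 3, the law of $\sqrt n(\hat\theta_n^*-\hat\theta_n)$ given the sample converges weakly, in probability, to $N(0,\Delta_0^{-1}\Sigma_0\Delta_0^{-1})$.*

## 4 Conclusion

Under conditional stationarity, the difference between two structural functions that fit the data has the same sign at linked regressor values. This fact gives Ishihara's identification theorem under either normalization and for any number of periods. It also holds when outcomes have atoms and only the joint distribution is known. The limit theory of his estimator follows from a second moment bound, the law of large numbers and the finite-dimensional central limit theorem.

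## Appendix 1: The case with $T\ge3$

For longer panels, Ishihara (2020) uses
$$
A^{t,v}_\theta(w)=\Big(\mathbf 1\{y_t\le g_t(x_t,v_u;\theta)\}-\frac1T\sum_{s=1}^T\mathbf 1\{y_s\le g_s(x_s,v_u;\theta)\}\Big)\mathbf 1\{\mathbf x\le v_{\mathbf x}\}.
$$
As he does, treat $(t,v)$ as the index, and replace $\mu$ by its product with the uniform law on $\{1,\dots,T\}$.

Our proofs use only two properties of $A_\theta$. It is bounded by one in absolute value. It is also a linear combination of the indicators $\mathbf 1\{y_s\le g_s(x_s,v_u;\theta)\}$, with coefficients in $[-1,1]$ that depend only on $\mathbf x$ and the index. Both properties hold here. Theorems 2–4 therefore extend to every $T$, which includes his Theorems 6 and 7.

## Appendix 2: Proofs

**Proof of Theorem 1.** By I3 and I4(ii), both $\mathcal U$ and $\tilde{\mathcal U}$ equal the support of $Y_1$ given $X_1=\bar x$. Hence (3) applies to every $u\in\mathcal U$. By I3, $\delta_1(\bar x)=0$. So $\delta_t=0$ on $\mathcal S^t$ by (3), and on $\mathcal X_t$ by continuity. ∎

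**Proof of Corollary 1.** Here $\mathcal U=\tilde{\mathcal U}=[0,1]$. Fix $u$ and label the two structures so that $\delta_1(\bar x)\ge0$. By (3) and continuity, $\delta_t\ge0$ on $\mathcal X_t$. At $\mathbf x=\mathbf X$, the left side of (2) is then nonnegative, while the right side has mean $u-u=0$. Hence $\delta_t(X_t)=0$ almost surely, and by continuity $\delta_t=0$ on $\mathcal X_t$. ∎

**Proof of Corollary 2.** Fix $s\neq t$. Integrating out the other regressors mixes conditional laws with a common support, so I1, I2 and I4 hold given $(X_s,X_t)$. Thus (3) holds for every pair of periods, and the proof of Theorem 1 applies. ∎

**Proof of Proposition 1.** Fix $u\in\mathcal U$ and suppose that (3) fails at $\mathbf x\in\mathcal X_{12}$. After exchanging the periods if necessary, $\delta_1(x_1)\ge0\ge\delta_2(x_2)$, with at most one equality. Choose $u'$ close to $u$, above it if $\delta_1(x_1)=0$ and below it if $\delta_2(x_2)=0$, so that
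$$
g_1(x_1,u)<\tilde g_1(x_1,u'),\qquad \tilde g_2(x_2,u')<g_2(x_2,u).
$$
By continuity, there are $a<u<b$ and a neighborhood $N$ of $\mathbf x$ in $\mathcal X_{12}$ such that
$$
g_1(z_1,b)<\tilde g_1(z_1,u'),\qquad \tilde g_2(z_2,u')<g_2(z_2,a)\qquad\text{for }(z_1,z_2)\in N.
$$
The event $\{\mathbf X\in N\}$ has positive probability. Let $P_N$ denote probability given this event. By observational equivalence and I4(i),
$$
\begin{aligned}
P_N(U_1\le b)&\le P_N\big(Y_1\le\tilde g_1(X_1,u')\big)=P_N(\tilde U_1\le u')\\
&=P_N(\tilde U_2\le u')=P_N\big(Y_2\le\tilde g_2(X_2,u')\big)\le P_N(U_2\le a)=P_N(U_1\le a).
\end{aligned}
$$
So $P_N(a<U_1\le b)=0$, which contradicts I4(ii) because $u\in\mathcal U$. This proves (3), and the argument applies to any pair of periods. Since $\delta_1(\bar x)=0$, we again obtain $\delta_t=0$ on $\mathcal S^t$ and on its closure. ∎

In the remaining proofs, $\mathbb P_n$ stands for either $P_n$ or $P_n^*$, and $\nu_n=\mathbb P_n-P$. Unless stated otherwise, probabilities refer to the joint law of the sample and the resample. The constant $L$, the functions $B_{\eta,r}$ and the variable $\rho_n$ are defined in Appendix 3.

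**Proof of Theorem 2.** Take $\mathbb P_n=P_n$. For any bounded measurable $f^v(w)$, the strong law gives $\nu_nf^v\to0$ almost surely for each $v$. By Fubini's theorem and bounded convergence, $\|\nu_nf\|_\mu\to0$ almost surely.

Apply this to $A_\eta$ and $B_{\eta,r}$ for each $\eta$ in a finite $r$-net of $\Theta$. By Lemma 1, $s_n=\sup_\theta\|\nu_nA_\theta\|_\mu$ satisfies $\limsup s_n\le2Lr$ almost surely. Letting $r\downarrow0$ along a sequence gives $s_n\to0$ almost surely. By C1 and (4),
$$
\|D_{\hat\theta_n}\|_\mu\le\|P_nA_{\hat\theta_n}\|_\mu+s_n\le\|P_nA_{\theta_0}\|_\mu+s_n\le2s_n.
$$
The function $\|D_\theta\|_\mu$ is continuous by Lemma 1, and $\theta_0$ is its only zero on the compact set $\Theta$. The claim follows. ∎

**Proof of Theorems 3 and 4.** The matrix $\Delta_0$ is invertible by N3. The function
$$
\psi(w)=-\Delta_0^{-1}\int\Gamma_0(v)A^v_{\theta_0}(w)\,d\mu(v)
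$$
is bounded. By Fubini's theorem it has mean zero and variance $V=\Delta_0^{-1}\Sigma_0\Delta_0^{-1}$. Let $\bar\theta_n$ be $\hat\theta_n$ or $\hat\theta_n^*$, according to the choice of $\mathbb P_n$. We show that in both cases
$$
h_n:=\sqrt n(\bar\theta_n-\theta_0)=\sqrt n\,\mathbb P_n\psi+o_p(1). \tag{5}
$$

For $\theta_0+h/\sqrt n\in\Theta$, put $Z_n(h)=\sqrt n\,\mathbb P_nA_{\theta_0+h/\sqrt n}$, and let $Z_n=Z_n(0)$. Since $D_{\theta_0}=0$ in $L_2(\mu)$, Lemma 2 gives $\|Z_n\|_\mu=O_p(1)$ and
$$
\big\|Z_n(h)-Z_n-\sqrt nD_{\theta_0+h/\sqrt n}\big\|_\mu\le\rho_n(1+\|h\|),\qquad\rho_n=o_p(1). \tag{6}
$$
Because $h_n$ minimizes $\|Z_n(\cdot)\|_\mu$, we have $\|Z_n(h_n)\|_\mu\le\|Z_n\|_\mu$. The lower bound in Lemma 3 and (6) then yield
$$
c_0\|h_n\|\le2\|Z_n\|_\mu+\rho_n(1+\|h_n\|),
$$
so $h_n=O_p(1)$.

Next let $\ell_n=\sqrt n\,\mathbb P_n\psi=-\Delta_0^{-1}\int\Gamma_0Z_n\,d\mu$, which is also $O_p(1)$. By N1, $\theta_0+\ell_n/\sqrt n\in\Theta$ with probability tending to one. By (6) and Lemma 3, $\|Z_n(h)-Z_n-\Gamma_0'h\|_\mu=o_p(1)$ at both $h=h_n$ and $h=\ell_n$. The minimizing property of $h_n$ therefore gives
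$$
\|Z_n+\Gamma_0'h_n\|_\mu\le\|Z_n+\Gamma_0'\ell_n\|_\mu+o_p(1),
$$
and the right side is $O_p(1)$. The function $Z_n+\Gamma_0'\ell_n$ is orthogonal to the components of $\Gamma_0$. Hence
$$
c^2\|h_n-\ell_n\|^2\le\|\Gamma_0'(h_n-\ell_n)\|_\mu^2
=\|Z_n+\Gamma_0'h_n\|^2_\mu-\|Z_n+\Gamma_0'\ell_n\|_\mu^2\le o_p(1),
$$
which is (5).

With $\mathbb P_n=P_n$, (5) and the central limit theorem give Theorem 3. Subtracting the two cases of (5) gives
$$
\sqrt n(\hat\theta^*_n-\hat\theta_n)=\sqrt n(P_n^*-P_n)\psi+R_n,\qquad R_n=o_p(1).
$$
By Markov's inequality, $\Pr(\|R_n\|>\varepsilon\mid W_1,\dots,W_n)\to0$ in probability for each $\varepsilon>0$. Given the sample, the first term is a normalized sum of i.i.d. centered vectors that are bounded uniformly in $n$. Their variance tends to $V$ almost surely. By the Lindeberg–Feller theorem, the conditional law of this term tends to $N(0,V)$ almost surely. This proves Theorem 4. ∎

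## Appendix 3: Auxiliary Lemmas

Let $L=4TCK$. For $\eta\in\Theta$ and $r>0$, define
$$
B^v_{\eta,r}(w)=2\cdot\mathbf 1\big\{|y_t-g_t(x_t,v_u;\eta)|\le r\bar g(x_t)\text{ for some }t\big\}.
$$

**Lemma 1.** *Under C3 and C4, $PB^v_{\eta,r}\le Lr$ and $P(B^v_{\eta,r})^2\le2Lr$. If $\|\theta-\eta\|\le r$, then $|A^v_\theta-A^v_\eta|\le B^v_{\eta,r}$, $|D_\theta(v)-D_\eta(v)|\le Lr$, and*
$$
\|\nu_n(A_\theta-A_\eta)\|_\mu\le\|\nu_nB_{\eta,r}\|_\mu+2Lr. \tag{7}
$$

*Proof.* Write $B=B^v_{\eta,r}$. Given $\mathbf X$, the event for period $t$ has probability at most $2Cr\bar g(X_t)$. Since $B^2=2B$, both moment bounds follow.

Where $B=0$, C3 shows that no indicator in $A^v$ changes between $\eta$ and $\theta$. Elsewhere $|A^v_\theta-A^v_\eta|\le2=B$. Integrating gives the bound on $D$. Finally,
$$
|\nu_n(A^v_\theta-A^v_\eta)|\le\mathbb P_nB+PB\le|\nu_nB|+2Lr,
$$
and taking norms gives (7). ∎

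**Lemma 2.** *For bounded measurable $f^v(w)$ and either choice of $\mathbb P_n$,*
$$
E\|\nu_nf\|^2_\mu\le\frac2n\sup_vP(f^v)^2. \tag{8}
$$
*Under C3 and C4,*
$$
\rho_n:=\sup_{\theta\in\Theta}\frac{\|\nu_n(A_\theta-A_{\theta_0})\|_\mu}{n^{-1/2}+\|\theta-\theta_0\|}\to0\quad\text{in outer probability.}
$$

*Proof.* The variables $(P_n-P)f^v$ and $(P_n^*-P_n)f^v$ are centered and uncorrelated. Each has second moment at most $P(f^v)^2/n$. Integrating over $v$ gives (8).

Fix $\varepsilon\in(0,1)$. For $j\ge0$, let $r_j=2^jn^{-1/2}$ and $\Theta_j=\{\theta\in\Theta:\|\theta-\theta_0\|\le r_j\}$. A maximal $\varepsilon r_j$-separated subset $\mathcal N_j$ of $\Theta_j$ is an $\varepsilon r_j$-net. Comparing volumes shows that it has at most $(3/\varepsilon)^d$ points.

For $\eta\in\mathcal N_j$, let $f$ be either $A_\eta-A_{\theta_0}$ or $B_{\eta,\varepsilon r_j}$. Lemma 1 gives $P(f^v)^2\le2Lr_j$ in both cases. By (8) and Chebyshev's inequality,
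$$
\Pr\big(\|\nu_nf\|_\mu>\varepsilon r_j\big)\le\frac{4L}{\varepsilon^22^j\sqrt n}.
$$
Summing over $f$, $\eta$ and $j$, the probability that any of these events occurs is at most $16L(3/\varepsilon)^d\varepsilon^{-2}n^{-1/2}$, which tends to zero.

Suppose that none occurs. Given $\theta\in\Theta$, take the least $j$ with $\theta\in\Theta_j$, and take $\eta\in\mathcal N_j$ within $\varepsilon r_j$ of $\theta$. By (7),
$$
\|\nu_n(A_\theta-A_{\theta_0})\|_\mu\le\|\nu_n(A_\eta-A_{\theta_0})\|_\mu+\|\nu_nB_{\eta,\varepsilon r_j}\|_\mu+2L\varepsilon r_j\le2(1+L)\varepsilon r_j.
$$
Since $r_j\le2(n^{-1/2}+\|\theta-\theta_0\|)$, we obtain $\rho_n\le4(1+L)\varepsilon$. ∎

**Lemma 3.** *Under (4), C2–C4, N1 and N2, the gradient $\Gamma_0(v)$ exists, $\|\Gamma_0(v)\|\le L$, and*
$$
\|D_\theta-\Gamma_0'(\theta-\theta_0)\|_\mu=o(\|\theta-\theta_0\|).
$$
*If N3 also holds, there is $c_0>0$ such that $\|D_\theta\|_\mu\ge c_0\|\theta-\theta_0\|$ for all $\theta\in\Theta$.*

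*Proof.* The conditional mean $E[A^v_\theta\mid\mathbf X]$ is a linear combination of the terms $F_t(g_t(X_t,v_u;\theta)\mid\mathbf X)$. It is differentiable at $\theta_0$ by C4 and N2. It is Lipschitz in $\theta$ with the integrable constant $C\sum_t\bar g(X_t)$. By dominated convergence, $D_\theta(v)$ is differentiable at $\theta_0$, and Lemma 1 gives $\|\Gamma_0(v)\|\le L$.

The ratio
$$
\frac{|D_\theta(v)-D_{\theta_0}(v)-\Gamma_0(v)'(\theta-\theta_0)|}{\|\theta-\theta_0\|}
$$
is thus at most $2L$ and tends to zero for each $v$. It therefore tends to zero in $L_2(\mu)$, which proves the expansion.

Under N3, the expansion gives $\|D_\theta\|_\mu\ge(c/2)\|\theta-\theta_0\|$ on an open ball around $\theta_0$. The rest of $\Theta$ is compact, and there $\|D_\theta\|_\mu/\|\theta-\theta_0\|$ is continuous and positive by (4). It is therefore bounded away from zero. ∎
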